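\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newcommand{\R}{\mathbb R}
\newcommand{\Q}{\mathbb Q}
\newcommand{\Prob}{\mathbb P}
\newcommand{\dd}{\,\mathrm d}
\newcommand{\scanner}{\mathcal D}
\newcommand{\hd}{\mathcal H}
\newcommand{\ps}{p^{\mathrm s}}
\newcommand{\pd}{p^{\mathrm d}}
\newcommand{\norm}[1]{\lVert#1\rVert}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\dist}{dist}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{remark}[theorem]{Remark}

\title{The number of particles in dynamic PET reconstruction\\ on domains with corners}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
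\maketitle

\begin{abstract}
Mauritz, Schmitzer and Wirth reconstruct a moving radioactive mass distribution from a list $E$ of PET events by minimizing a convex functional with optimal transport regularization. They show that some minimizer consists of at most $|E|$ travelling particles. We determine how far this can be improved for continuous measurements with scatter, provided that the reconstruction domain has at least two corners, as a box does. The bound $|E|$ is attained. It also has the right order for typical data: for any fixed parameters and any ground truth of constant activity, even a single resting cell, every minimizer needs at least $c|E|$ particles, with probability tending to one as the scan time grows. In the same limit, the best configuration of $n$ particles misses the minimum by $\exp(-n^{1/2+o(1)})$ per event, and $(\log|E|)^{2+o(1)}$ particles are necessary and sufficient to miss it by at most one in total. For domains without corners we prove weaker lower bounds.
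\end{abstract}

\section{Introduction}
Positron emission tomography (PET) is sensitive enough to follow individual radiolabelled cells. The scanner records \emph{listmode data} $E=(t_k,e_k)_{k=1,\ldots,K}$, where $t_k\in[0,T]$ is the time at which a photon pair was registered and $e_k$ is the pair of detector positions. Unless a photon was scattered, the decay took place close to the line through these positions, the \emph{line of response}.

One way to track cells is to fit the masses and trajectories of $n$ particles to the data, as was done for $n=1$ in \cite{Lee}. For $n>1$ this problem is nonconvex, and $n$ has to be chosen. Schmitzer, Sch\"afers and Wirth \cite{SSW} instead optimize over all time-dependent mass distributions. Their problem is convex, and the number of particles becomes part of the output. We ask how large this number is, and how much is lost if only $n$ particles are allowed.

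\subsection{Contribution of the article}
Let $D\subset\R^3$ be the convex reconstruction domain. Mauritz, Schmitzer and Wirth \cite{MSW} derive and analyse the functional
\begin{equation}\label{eqn:functional}
J^{E,q}(\rho,\eta)=\norm{A\rho}-\sum_{k=1}^K\log\frac{\mathrm dA^q\rho}{\mathrm d\nu}(t_k,e_k)+\beta S(\rho,\eta)
\end{equation}
of a mass distribution $\rho$ and its momentum $\eta$ on $[0,T]\times D$. Here $A$ is the forward operator, $A^q$ is its variant with the scatter part weighted by a debiasing parameter $q>0$, $\nu$ is a reference measure, and $\beta>0$. The Benamou--Brenier energy $S(\rho,\eta)$ equals $\int|\mathrm d\eta/\mathrm d\rho|^2\dd\rho$ if $\rho\geq0$, $\eta\ll\rho$ and $\partial_t\rho+\operatorname{div}\eta=0$, and it is infinite otherwise.

Let $N(E)$ be the least number of particles that form a minimizer of \eqref{eqn:functional}. Let $\Gamma_n(E)$ be the \emph{relaxation gap}, the amount by which the best configuration of $n$ particles exceeds the minimum. By \cite[Cor.\,4.13]{MSW},
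\begin{equation}\label{eqn:representer}
N(E)\leq|E|.
\end{equation}
It is concluded in \cite[\S\,4.4]{MSW} that \eqref{eqn:functional} is a tight convex relaxation of particle tracking if $n$ is free, though not if $n$ is fixed. Since $q$ is designed to remove spurious particles, one might hope that for suitable $q$ and $\beta$ typical data require far fewer than $|E|$ particles.

We work in the continuous measurement setting of \cite{MSW} with positive scatter probability. Random measurements are generated by an arbitrary ground truth of constant total mass, and $T\to\infty$ with all other parameters fixed, so that $|E|$ is of order $T$. In the first three results below, $D$ has at least two corners. This covers all polytopes, in particular the box used for the computations in \cite{SSW}.
\begin{itemize}
\item In Section~\ref{sec:attainment} we construct, for every $K$ and all sufficiently large $T$, a measurement with $N(E)=|E|=K$. Thus \eqref{eqn:representer} cannot be lowered even by one.
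\item In Section~\ref{sec:lower} we prove that $N(E)\geq c|E|$ except with probability exponentially small in $T$ (Theorem~\ref{thm:linear}). This holds for every $q$ and $\beta$ and for every smooth compactly supported positron range kernel, with $c>0$ depending on them.
\item In Section~\ref{sec:upper} we determine the decay of the relaxation gap up to logarithmic factors in the exponent (Theorem~\ref{thm:rate}). In particular, for every fixed $n\geq2$, with probability tending to one,
\[
\exp(-C\sqrt n\log n)\leq\frac{\Gamma_n(E)}{|E|}\leq C\exp(-c\sqrt n).
\]
The least $n$ with $\Gamma_n(E)\leq1$ lies between $c(\log T/\log\log T)^2$ and $C(\log T)^2$, again with probability tending to one.
\item In Section~\ref{sec:smooth} we drop the assumption on corners. For every $D$ and every fixed $n$, the gap $\Gamma_n(E)$ grows at least linearly in $T$. For a Baire generic $D$, which is strictly convex with $C^1$ boundary, $N(E)$ is almost linear in $|E|$ along a sequence of scan times.
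\end{itemize}

The bound \eqref{eqn:representer} rests on the representer theorem of Bredies, Carioni, Fanzon and Romero \cite{BCFR}; see \cite{DT} for a version on path space. These are upper bounds, and the subsequent analysis \cite{MW} of \eqref{eqn:functional} concerns convergence for growing signal-to-noise ratio. We are not aware of earlier lower bounds on $N(E)$ or $\Gamma_n(E)$ in the literature. The static counterpart of \eqref{eqn:representer} is Lindsay's bound \cite{Lindsay} for the maximum likelihood estimator of a mixture. For Gaussian mixtures that bound is far from sharp on typical data. In dimension one, $K$ samples from a subgaussian mixture yield $O(\log K)$ atoms \cite{PW}. For means in a cube of any fixed dimension the number is polylogarithmic, and it is bounded in probability if the true mixture is finite \cite{HSW}. Theorem~\ref{thm:linear} shows that the dynamic model has no such self-regularization in long scans.

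The reason is that a particle keeps its mass during the whole scan. Certain local patterns of events split the reconstructed mass in a ratio that depends continuously on the data, whereas $n$ particles can only produce subset sums of their $n$ masses. Obstructions of this kind are familiar from the decomposition of network flows into few paths \cite{Vatinlen}. So is the use of geometrically graded weights (see \cite{Caceres} and the references there), which underlies our upper bound. We also exploit that rare patterns force all optimal curves through one point, which is reminiscent of the coalescence of action minimizers in a Poisson environment \cite{BCK}.

\subsection{Preliminaries and notation}
We write $\norm\mu$ for the total mass of a nonnegative measure, $R_\#\mu$ for its pushforward under a map $R$, $\hd^j$ for the $j$-dimensional Hausdorff measure, and $x_+=\max\{x,0\}$. For Poisson point processes we refer to \cite{LP}. The letters $c,C$ denote positive constants that may change from line to line. They may depend on the geometry, the positron range kernel, the parameters $\ps,\pd,q,\beta$ and the total mass $m^\dagger$ of the ground truth. They do not depend on $T$, on the integers $n$ and $r$, or on the motion of the ground truth. The following symbols are used throughout.

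\begin{center}
\begin{tabular}{lp{11.5cm}}
$D$, $\Delta$ & reconstruction domain and its diameter\\
$Z$, $\nu_0$, $L_e$ & set of detector pairs, its volume measure, line of response of $e\in Z$\\
$f_e$, $H$ & ratio of unscattered to weighted scattered intensity, and its upper bound\\
$\alpha$, $\lambda$ & detection probability $\ps+\pd$ and count rate $\alpha m^\dagger$\\
$K=|E|$ & number of events\\
$\mu=m\pi$ & particle configuration with total mass $m$ and normalized distribution $\pi$\\
$J$, $\Phi_m$ & the functional on particle configurations and its part depending on $\pi$\\
$m_-$, $m_+$ & bounds on the reconstructed mass, see \eqref{eqn:massRange}
\end{tabular}
\end{center}

\section{The particle model}
In this section we recall the model, restrict it to particles, and construct the lines of response from which our event patterns are built.

\subsection{Forward operator and measurements}
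The detectors cover the smooth boundary of a convex body $\scanner\subset\R^3$. The domain $D\subset\scanner$ is compact and convex, has nonempty interior, and satisfies $\dist(D,\partial\scanner)\geq\delta>0$. The positron range kernel $G$ is a smooth probability density with compact support in the open ball $B_{\delta/2}(0)$. The probabilities $\ps$ of scattering and $\pd$ of unscattered detection are positive. Set $Z=\partial\scanner\times\partial\scanner$, $\nu_0=\hd^2\otimes\hd^2$ on $Z$, and $\nu=\mathrm dt\otimes\nu_0$. By \cite[\S\,2.1, Lemma 4.2]{MSW}, for $\rho=\mathrm dt\otimes\rho_t$ we have
\[
\frac{\mathrm dA^q\rho}{\mathrm d\nu}(t,e)=\frac{q\ps}{\nu_0(Z)}\int_D(1+f_e)\dd\rho_t,
\qquad
f_e(x)=\frac{\pd\nu_0(Z)}{q\ps}\,g(e)\int_{L_e}G(y-x)\dd\hd^1(y).
\]
The geometric factor $g$ is determined by $\scanner$. It is bounded, smooth and positive on the open set $Z_0$ of pairs whose line meets $D+B_{\delta/2}(0)$, and $f_e=0$ on $D$ for all other pairs. Hence $0\leq f_e\leq H$ for a constant $H$, and $f_e(x)$ is smooth in $(e,x)\in Z_0\times\R^3$. Moreover, $A=A^1$ and $A\rho(I\times Z)=\alpha\rho(I\times D)$ for time intervals $I$, where $\alpha=\ps+\pd$.

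The ground truth is any measurable family $(\rho_t^\dagger)_{t\geq0}$ of nonnegative measures on $D$ with constant mass $m^\dagger>0$. As in \cite{MSW}, the half-life is absorbed into the mass, and a random measurement is a Poisson point process on $[0,T]\times Z$ with intensity $A\rho^\dagger$. We will only use that the events arrive at rate $\lambda=\alpha m^\dagger$ and that, due to scatter,
\begin{equation}\label{eqn:floor}
A\rho^\dagger\geq\lambda_0\nu\qquad\text{with }\lambda_0=\ps m^\dagger/\nu_0(Z)>0.
\end{equation}
We call $E$ \emph{regular} if $\lambda T/2\leq|E|\leq2\lambda T$. This fails with probability at most $2\exp(-cT)$.

\subsection{Particle configurations and relaxation gap}
A \emph{configuration of $n$ particles} is a measure $\mu=\sum_{i=1}^nm_i\delta_{\gamma_i}$ with $m_i\geq0$ and $H^1$-curves $\gamma_i:[0,T]\to D$. It induces
\[
\rho=\sum_im_i\,\mathrm dt\otimes\delta_{\gamma_i(t)},\qquad\eta=\sum_im_i\,\mathrm dt\otimes\dot\gamma_i(t)\delta_{\gamma_i(t)}.
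\]
Abbreviate $S(\gamma)=\int_0^T|\dot\gamma|^2\dd t$ and $f_k(\gamma)=f_{e_k}(\gamma(t_k))$. Two $H^1$-curves have the same velocity almost everywhere on the set where they agree, so $S(\rho,\eta)=\int S\dd\mu$. Up to an additive constant, \eqref{eqn:functional} therefore equals
\[
J(\mu)=\alpha T\norm\mu-\sum_{k=1}^K\log\int(1+f_k)\dd\mu+\beta\int S\dd\mu.
\]
If $\mu=m\pi$ with a probability measure $\pi$, then
\[
J(m\pi)=\alpha Tm-K\log m+\Phi_m(\pi),\qquad
\Phi_m(\pi)=\beta m\int S\dd\pi-\sum_{k=1}^K\log\Big(1+\int f_k\dd\pi\Big).
\]

\begin{theorem}[{Structure of reconstructions, \cite[Cor.\,4.13]{MSW}}]\label{thm:MSW}
If $\beta,\ps,\pd,q>0$ and $|E|<\infty$, then $J^{E,q}$ has a minimizer that is induced by a configuration of at most $|E|$ particles.
\end{theorem}

We may thus write $\min J$ for the minimum over all configurations and set
\[
\Gamma_n(E)=\inf\{J(\mu)\mid\mu\text{ is a configuration of $n$ particles}\}-\min J.
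\]
This is nonincreasing in $n$. By the next lemma, $N(E)$ is the least $n$ with $\Gamma_n(E)=0$.

\begin{lemma}[Mass bounds]\label{thm:mass}
Let $n,K\geq1$. Then $J$ has a minimizer among the configurations of $n$ particles, and the mass $m$ of any such minimizer satisfies $\frac{K}{(1+H)\alpha T}\leq m\leq\frac K{\alpha T}$.
\end{lemma}
\begin{proof}
It suffices to consider curves that are affine between event times and constant before the first and after the last event. These form a compact finite-dimensional family, and $J\to\infty$ as $m\to0$ or $m\to\infty$. Hence a minimizer $m\pi$ exists. Optimality in $m$ gives $\alpha Tm+\beta m\int S\dd\pi=K$. This implies the upper bound as well as $J(m\pi)\geq K-K\log((1+H)m)$. A resting particle of mass $K/(\alpha T)$ has $J\leq K-K\log(K/(\alpha T))$, which yields the lower bound.
\end{proof}

For regular $E$ we obtain
\begin{equation}\label{eqn:massRange}
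m\in[m_-,m_+],\qquad m_-=\frac{m^\dagger}{2(1+H)},\quad m_+=2m^\dagger.
\end{equation}
The effect of modifying curves will be estimated as follows.

\begin{lemma}[Modification of curves]\label{thm:modification}
\begin{enumerate}
\item For any map $R$ from curves to curves and $y_k=1+\int f_k\circ R\dd\pi\in[1,1+H]$ we have
\[
\Phi_m(R_\#\pi)-\Phi_m(\pi)\leq\int\Big[\beta m\big(S(R\gamma)-S(\gamma)\big)-\sum_k\frac{f_k(R\gamma)-f_k(\gamma)}{y_k}\Big]\dd\pi(\gamma).
\]
\item Let $\gamma,\tilde\gamma$ be curves in $D$, and let $\tilde\gamma$ be affine on an interval $I$ of length at least $\sigma$. If $|\gamma-\tilde\gamma|$ is at most $\varepsilon$ and $\varepsilon'$ at the two ends of $I$, then $\int_I(|\dot{\tilde\gamma}|^2-|\dot\gamma|^2)\dd t\leq2\Delta(\varepsilon+\varepsilon')/\sigma$.
\end{enumerate}
\end{lemma}
\begin{proof}
The first statement follows from $\log y-\log y'\geq(y-y')/y$. For the second, let $x,\tilde x$ be the increments of $\gamma,\tilde\gamma$ over $I$. The integral is at most $(|\tilde x|^2-|x|^2)/|I|$, and $|\tilde x|^2-|x|^2\leq2\Delta|\tilde x-x|$.
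\end{proof}

\subsection{Lines of response grazing a corner}
A point $z\in D$ is a \emph{corner} if there are a unit vector $u$ and $c_z>0$ with
\[
u\cdot(z-x)\geq c_z|x-z|\qquad\text{for all }x\in D.
\]
Every vertex of a polytope is a corner. Although $f_e$ is smooth, its restriction to $D$ can have a sharp peak at a corner, whatever the shape of $G$.

\begin{lemma}[Sharp peaks]\label{thm:peak}
Let $z$ be a corner and $\varepsilon>0$. There is a nonempty open set $U\subset Z_0$ such that for all $e\in U$ the height $h_e=f_e(z)$ lies in $(0,\varepsilon)$ and
\[
f_e(x)\leq h_e\big(1-|x-z|/\varepsilon\big)_+\qquad\text{for all }x\in D.
\]
\end{lemma}
\begin{proof}
Fix a unit vector $\theta\perp u$ and put $\bar G(y)=\int_\R G(y+t\theta)\dd t$ and $\bar u=\max\{u\cdot y\mid y\in\supp G\}$. Then $\bar G$ is uniformly continuous and vanishes where $u\cdot y\geq\bar u$. For $s>0$ let $y_s$ maximize $\bar G(y)\exp(su\cdot y)$. Comparison with points $y$ at which $\bar G(y)>0$ and $u\cdot y$ is close to $\bar u$ shows that $u\cdot y_s\to\bar u$ as $s\to\infty$. Thus $0<\bar G(y_s)\to0$.

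The line $z+y_s+\R\theta$ meets $z+\supp G$, so it equals $L_{e^*}$ for some $e^*\in Z_0$. On $D$ we have
\[
\frac{f_{e^*}(x)}{h_{e^*}}=\frac{\bar G(y_s+z-x)}{\bar G(y_s)}\leq\exp(-su\cdot(z-x))\leq\exp(-sc_z|x-z|).
\]
Choose $s$ so large that $h_{e^*}<\varepsilon$, $sc_z\varepsilon\geq4$ and $u\cdot y_s\geq\bar u-c_z\varepsilon/4$.

If $|x-z|\leq\varepsilon/2$, the right-hand side above is at most $1-\frac32|x-z|/\varepsilon$, by convexity and $\exp(-2)<\frac14$. For $e$ close to $e^*$, the function $f_e/h_e-f_{e^*}/h_{e^*}$ vanishes at $z$ and has Lipschitz constant at most $1/(2\varepsilon)$ on $D$. This gives the claim for such $x$.

If $|x-z|\geq\varepsilon/2$, then $u\cdot(y_s+z-x)\geq\bar u+c_z\varepsilon/4$. Hence $L_{e^*}$ has distance at least $c_z\varepsilon/4$ from $x+\supp G$, and for $e$ close to $e^*$ the function $f_e$ vanishes at all such $x$.
\end{proof}

\section{Attainment of the representer bound}\label{sec:attainment}
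Our first example consists of events that alternate between two corners. Most of the mass follows them, but each event after the first is skipped by a small fraction of the mass. We arrange for these fractions to be rationally independent.

\begin{theorem}[Attainment]\label{thm:attainment}
Let $D$ have two corners. For every $K\geq1$ there is $T_0$ such that for every $T\geq T_0$ some measurement $E$ on $[0,T]$ satisfies $N(E)=|E|=K$.
\end{theorem}
\begin{proof}
The case $K=1$ is trivial, so let $K\geq2$. Let $z_1,\ldots,z_K$ alternate between two corners at distance $d>0$. By Lemma~\ref{thm:peak} we find $e_1,\ldots,e_K$ with heights $h_k=f_{e_k}(z_k)>0$ such that $h_1\leq\frac12$, $h_{k+1}\leq h_k/2$ and $f_{e_k}(x)\leq h_k(1-3|x-z_k|/d)_+$ on $D$. Set $p_1=1$, and pick $p_2,\ldots,p_K\in(1-\frac1K,1)$ such that $p_1,\ldots,p_K$ are linearly independent over $\Q$. Define
\[
v_k=\frac{h_k}{1+h_kp_k},\qquad c_K=0,\qquad c_{k-1}=v_k-c_k\quad\text{for }k=K,\ldots,2.
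\]
Since $h_k/2<v_k<h_k$, the $v_k$ decrease strictly. By induction $0<c_{k-1}\leq v_k$ for $k\geq2$, and in particular $c_1<v_1$. Put
\[
B=\sum_{k=1}^{K-1}c_k-\sum_{k=2}^K(1-p_k)v_k<1,\qquad m=\frac{K-B}{\alpha T},\qquad t_{k+1}-t_k=\frac{\beta md^2}{c_k}.
\]
For large $T$ such times fit into $(0,T)$, and we let $E=(t_k,e_k)_{k=1,\ldots,K}$.

Let $\gamma_1$ interpolate the points $(t_k,z_k)$ piecewise affinely and be constant outside $[t_1,t_K]$. For $k\geq2$ define $\gamma_k$ in the same way, but with $z_{k-1}$ in place of $z_k$ at time $t_k$. Let $\pi$ give weight $1-p_k$ to $\gamma_k$ for $k\geq2$ and the remaining weight to $\gamma_1$, and set $\mu=m\pi$. Then
\[
\beta mS(\gamma_1)=\sum_lc_l,\qquad\beta mS(\gamma_k)=\sum_lc_l-v_k\quad(k\geq2),\qquad\beta\int S\dd\mu=B,
\]
and $y_k:=\int(1+f_k)\dd\mu=m(1+h_kp_k)$. The first variation of $J$ at $\mu$ is
\[
\mathcal A(\gamma)=\alpha T+\beta S(\gamma)-\sum_k\frac{1+f_k(\gamma)}{y_k},\qquad\text{with}\qquad\int\mathcal A\dd\mu=\alpha Tm+B-K=0.
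\]
It takes the same value at $\gamma_1,\ldots,\gamma_K$, so this value is zero.

For an arbitrary curve $\gamma$ put $s_k=\min\{1,3|\gamma(t_k)-z_k|/d\}$. Then $f_k(\gamma)\leq h_k(1-s_k)$ and
\[
|\gamma(t_{k+1})-\gamma(t_k)|^2/d^2\geq1-s_k-s_{k+1},
\]
with strict inequality if $s_k$ or $s_{k+1}$ lies in $(0,1)$. This is clear if one of the two equals $1$, and otherwise the left-hand side is at least $(1-(s_k+s_{k+1})/3)^2$. Consequently,
\[
m\mathcal A(\gamma)=m\mathcal A(\gamma)-m\mathcal A(\gamma_1)\geq\sum_{k=1}^Kv_ks_k-\sum_{k=1}^{K-1}c_k(s_k+s_{k+1})=(v_1-c_1)s_1\geq0.
\]
Moreover, $\mathcal A(\gamma)=0$ forces $s_1=0$ and $s_k\in\{0,1\}$, that is, $f_1(\gamma)=h_1$ and $f_k(\gamma)\in\{0,h_k\}$ for all $k$.

By strict concavity of the logarithm, every configuration $\mu'$ satisfies $J(\mu')-J(\mu)\geq\int\mathcal A\dd\mu'\geq0$, and the first inequality is strict unless $\int(1+f_k)\dd\mu'=y_k$ for all $k$. Hence $\mu$ is a minimizer. Any minimizing configuration $\mu'$ is concentrated on $\{\mathcal A=0\}$ and satisfies
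\[
\norm{\mu'}+h_k\,\mu'(\{f_k=h_k\})=m(1+h_kp_k)\qquad\text{for all }k.
\]
The equation for $k=1$ gives $\norm{\mu'}=m$. Therefore each of the rationally independent numbers $mp_1,\ldots,mp_K$ is a sum of particle masses of $\mu'$, which requires at least $K$ particles.
\end{proof}

\section{Lower bounds for typical measurements}\label{sec:lower}
In a random measurement we control neither the reconstructed mass nor the events surrounding a given pattern. We therefore design a pattern whose effect can be computed for all $m\in[m_-,m_+]$ and for arbitrary surroundings. It makes the mass migrate from one corner to the other through $r$ intermediate levels. The case $r=1$ yields the linear bound on $N(E)$, and larger $r$ will be used in Section~\ref{sec:upper}. Throughout this section, $z_0$ and $z_1$ are corners of $D$ at distance $d>0$, and $\kappa_m=\beta md^2$.

\subsection{Staircases of events}
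By Lemma~\ref{thm:peak} with $\varepsilon=d/3$ there are closed balls $U_i\subset Z_0$ with centres $e^i$, $i=0,1$, and a constant $h_*>0$ with the following properties. The height $h_e=f_e(z_i)$ is Lipschitz and at least $h_*$ on $U_i$, and for $e\in U_i$ and $x\in D$ we have
\begin{equation}\label{eqn:peak}
f_e(x)\leq h_e-\frac{h_*}\Delta|x-z_i|,\qquad f_e(x)=0\quad\text{if }|x-z_i|\geq\frac d3.
\end{equation}
An event $(t_k,e_k)$ with $e_k\in U_i$ is said to be of \emph{type $i$}, and we write $h_k=h_{e_k}$. Choose positive integers $M_0,M_1$ with
\[
\frac1{1+h_{e^0}}<\frac{M_1h_{e^1}}{M_0h_{e^0}}<1+h_{e^1}.
\]
Then the strictly concave function $\psi(p)=M_1\log(1+h_{e^1}p)+M_0\log(1+h_{e^0}(1-p))$ satisfies $\psi'(0)>0>\psi'(1)$. Next fix a long time $\sigma$, a short time $\tau\in(0,\sigma/2]$ and $\epsilon_1>0$ such that
\begin{equation}\label{eqn:constants}
\sigma=\frac{4\beta m_+\Delta^2(1+H)}{h_*},\qquad
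\beta m_-\Big(\frac{d^2}{9\tau}-\frac{2\Delta^2}\sigma\Big)\geq(M_0+M_1)H,
\end{equation}
as well as $6\epsilon_1\sigma\leq1$ and $4\epsilon_1\kappa_{m_+}<-\psi'(1)$. A further constant $\epsilon_2>0$, smaller than the radii of the $U_i$, is chosen below.

Let $r\geq1$. We say that $E$ forms an \emph{$r$-staircase} in a closed interval $W\subset[0,T]$ if its events in $W$ split into consecutive groups $B_0,\ldots,B_{r+1}$, called \emph{bursts}, with the following properties.
\begin{enumerate}
\item[(a)] $B_0$ is a single event of type $0$, and $B_{r+1}$ is a single event of type $1$. Both have distance at least $\sigma$ from the ends of $W$.
\item[(b)] For $1\leq j\leq r$, the burst $B_j$ lasts at most $\tau$ and consists of $M_1$ events of type $1$ followed by $M_0$ events of type $0$.
\item[(c)] The detector pair of each event of type $i$ lies within distance $\epsilon_2/r^2$ of $e^i$.
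\item[(d)] If $\sigma_j$ denotes the time from the last event of $B_j$ to the first event of $B_{j+1}$, then $\sigma_0\in[2\sigma,3\sigma]$ and
\[
a_j:=\frac1{\sigma_j}-\frac1{\sigma_{j-1}}\in\Big[\frac{2j\epsilon_1}{r^2},\frac{(2j+1)\epsilon_1}{r^2}\Big]\qquad\text{for }1\leq j\leq r.
\]
\end{enumerate}
Since $\sum_ja_j\leq3\epsilon_1$, all $\sigma_j$ lie in $[\sigma,3\sigma]$. For $1\leq j\leq r$ define
\[
\psi_j(p)=\sum_{k\in B_j\text{ of type }1}\log(1+h_kp)+\sum_{k\in B_j\text{ of type }0}\log(1+h_k(1-p)).
\]
We have $c\leq-\psi_j''\leq C$ on $[0,1]$. Since the heights are Lipschitz, we can fix $\epsilon_2$ independently of $r$ such that (c) implies
\begin{equation}\label{eqn:psiClose}
|\psi_j'-\psi'|\leq\frac{\epsilon_1\kappa_{m_-}}{2r^2}\qquad\text{on }[0,1].
\end{equation}

We now reduce the motion during a staircase to a binary word. Given a curve $\gamma$, set $\omega_0=0$ and $\omega_{r+1}=1$. For $1\leq j\leq r$, set $\omega_j=1$ if $f_k(\gamma)>0$ for some $k\in B_j$ of type $1$, and $\omega_j=0$ otherwise. Let $I_j$ be the smallest interval containing the times of all events of type $\omega_j$ in $B_j$. The rest of $W$ consists of $r+3$ intervals of length at least $\sigma$, which we call \emph{legs}. The \emph{rounded curve} $R\gamma$ is the continuous curve that equals $z_{\omega_j}$ on $I_j$, equals $\gamma$ outside the interior of $W$, and is affine on each leg.

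During $B_j$, the rounded curve stays within $d\tau/\sigma\leq d/2$ of $z_{\omega_j}$. By \eqref{eqn:peak}, for $k\in B_j$ we thus have
\begin{equation}\label{eqn:roundedValues}
f_k(R\gamma)=\begin{cases}h_k&\text{if $k$ has type }\omega_j,\\0&\text{otherwise.}\end{cases}
\end{equation}

\begin{lemma}[Rounding]\label{thm:rounding}
If $E$ forms an $r$-staircase in $W$, then $\Phi_m(R_\#\pi)\leq\Phi_m(\pi)$ for all $\pi$ and all $m\in[m_-,m_+]$.
\end{lemma}
\begin{proof}
We show that the integrand in the first part of Lemma~\ref{thm:modification} is nonpositive for every $\gamma$. Call a burst \emph{fast} if it contains events of both types with $f_k(\gamma)>0$, and \emph{slow} otherwise.

For a slow burst $B_j$, let $\varepsilon_j$ be the largest value of $|\gamma(t_k)-z_{\omega_j}|$ over its events of type $\omega_j$. At its other events, both $f_k(\gamma)$ and $f_k(R\gamma)$ vanish. By \eqref{eqn:peak} and \eqref{eqn:roundedValues},
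\[
\sum_{k\in B_j}\frac{f_k(R\gamma)-f_k(\gamma)}{y_k}\geq\frac{h_*\varepsilon_j}{\Delta(1+H)}.
\]
For a fast burst, the same sum is at least $-(M_0+M_1)H$.

On legs that are not adjacent to a fast burst, we estimate the change of kinetic energy by the second part of Lemma~\ref{thm:modification}. On each of the remaining legs, $R\gamma$ has energy at most $\Delta^2/\sigma$. During a fast burst, $\gamma$ travels a distance of at least $d/3$ and thus spends energy at least $d^2/(9\tau)$. The time span of a fast burst does not overlap any leg of the first kind. Altogether, the integrand is at most
\[
\sum_{B_j\text{ slow}}\varepsilon_j\Big(\frac{4\beta m\Delta}\sigma-\frac{h_*}{\Delta(1+H)}\Big)
+\sum_{B_j\text{ fast}}\Big(\frac{2\beta m\Delta^2}\sigma-\frac{\beta md^2}{9\tau}+(M_0+M_1)H\Big),
\]
which is nonpositive by \eqref{eqn:constants}.
\end{proof}

\subsection{Cost of a staircase}
Let $w\in\R^n$ be a probability vector of relative particle masses. If each particle moves from $z_0$ to $z_1$ exactly once, then the fractions of mass at $z_1$ during $B_1,\ldots,B_r$ form a vector in
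\[
\Sigma_r(w)=\Big\{\Big(\sum_{i:\phi(i)\leq j}w_i\Big)_{j=1,\ldots,r}\ \Big|\ \phi:\{1,\ldots,n\}\to\{1,\ldots,r+1\}\Big\}.
\]
This set has at most $(r+1)^n$ elements, whereas arbitrary words would allow $2^{rn}$ assignments. This difference is the reason for using a monotone pattern. We define the \emph{misfit} of a staircase as
\[
X(w,m)=\min_{p\in\Sigma_r(w)}\ \max_{1\leq j\leq r}\Big|a_j+\frac{\psi_j'(p_j)}{\kappa_m}\Big|.
\]
It is Lipschitz in $(w,m)$, for $m\in[m_-,m_+]$ and the $\ell^1$-norm, with a constant independent of $n$ and $r$.

\begin{lemma}[Gap and misfit]\label{thm:misfit}
Let $E$ be regular and form $r$-staircases with misfits $X_1,\ldots,X_\ell$ in intervals with disjoint interiors. Then
\[
\Gamma_n(E)\geq c\min_{w,m}\sum_{l=1}^\ell X_l(w,m)^2,
\]
where $w$ ranges over the probability vectors in $\R^n$ and $m$ over $[m_-,m_+]$.
\end{lemma}
\begin{proof}
Let $m\sum_iw_i\delta_{\gamma_i}$ be optimal among the configurations of $n$ particles. By \eqref{eqn:massRange} and Lemma~\ref{thm:rounding}, we may assume that all curves are rounded in all staircases.

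Consider one staircase. Let $p_j$ be the total weight of the curves with $\omega_j=1$, so that $p_0=0$ and $p_{r+1}=1$. Let $b_j$ be the total weight of those with $(\omega_j,\omega_{j+1})=(1,0)$, and put $b=\sum_jb_j$. The curves with $(\omega_j,\omega_{j+1})=(0,1)$ have total weight $p_{j+1}-p_j+b_j$. By the ordering in (b), their passage from $z_0$ to $z_1$ takes exactly the time $\sigma_j$. Let $\Psi$ be the contribution to $\Phi_m$ of the open time interval between $B_0$ and $B_{r+1}$. Using \eqref{eqn:roundedValues} and summation by parts, we get
\begin{equation}\label{eqn:localCost}
\Psi\geq\kappa_m\sum_{j=0}^r\frac{p_{j+1}-p_j+b_j}{\sigma_j}-\sum_{j=1}^r\psi_j(p_j)
\geq\frac{\kappa_m}{\sigma_r}-\sum_{j=1}^r\big(\psi_j(p_j)+\kappa_ma_jp_j\big)+\frac{\kappa_mb}{3\sigma},
\end{equation}
with equality throughout if $b=0$.

By (d), \eqref{eqn:psiClose} and the choice of $\epsilon_1$, we have $-\psi_j'(0)<\kappa_ma_j<-\psi_j'(1)$. Hence $\psi_j(p)+\kappa_ma_jp$ is maximized at the point $P_j\in(0,1)$ with
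\begin{equation}\label{eqn:levels}
-\psi_j'(P_j)=\kappa_ma_j.
\end{equation}
By \eqref{eqn:psiClose}, the number $-\psi'(P_j)/\kappa_m$ differs from $a_j$ by at most $\epsilon_1/(2r^2)$. Since $a_{j+1}-a_j\geq\epsilon_1/r^2$ and $-\psi'$ is strictly increasing, it follows that $P_1\leq\ldots\leq P_r$. Put $P_0=0$ and $P_{r+1}=1$, and give weight $P_{j+1}-P_j$ to the word whose only jump is between $j$ and $j+1$. The corresponding mixture of rounded curve pieces has $p=P$ and $b=0$. By \eqref{eqn:localCost} and the strong concavity of $\psi_j$, its contribution $\Psi^*$ satisfies
\[
\Psi-\Psi^*\geq c\Big(\sum_{j=1}^r|p_j-P_j|^2+b\Big).
\]

Let $\phi(i)$ be the first index at which the word of $\gamma_i$ equals $1$, and let $\tilde p\in\Sigma_r(w)$ be the associated vector. The nonmonotone words have total weight at most $\min\{b,1\}$, so $|\tilde p_j-p_j|^2\leq b$. With \eqref{eqn:levels} we conclude that
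\[
X(w,m)^2\leq C\max_j|\tilde p_j-P_j|^2\leq C(\Psi-\Psi^*).
\]

All curves are at $z_0$ at the time of $B_0$ and at $z_1$ at the time of $B_{r+1}$. We may therefore replace their pieces in between by the optimal mixture, independently in each staircase. The result is a configuration of finitely many particles with the same mass $m$, and $J$ has decreased by the sum of the differences $\Psi-\Psi^*$. This decrease is at most $\Gamma_n(E)$.
\end{proof}

\subsection{Linear growth of the number of particles}
The masses are chosen after the data have been seen. However, they provide only $n$ degrees of freedom, which is not enough to fit many independent staircases.

\begin{proposition}[Lower bound on the gap]\label{thm:lowerGap}
There are constants $C_0,C$ with the following property. Let $r\geq1$ and $\ell_r:=T(2r)^{-C_0r}\geq1$. Then, with probability at least $1-C\exp(-\ell_r/C)$,
\[
\Gamma_n(E)\geq T(2r)^{-C(r+n/r)}\qquad\text{for all }1\leq n\leq\ell_r.
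\]
\end{proposition}
\begin{proof}
We first produce many staircases. Place $\lfloor T/(10\sigma r)\rfloor$ consecutive windows of length $10\sigma r$ in $[0,T]$. In a given window, let $Q$ be the law of the random staircase for which the following quantities are independent and uniformly distributed:
\begin{itemize}
\item the distance of $B_0$ from the left end, in $[\sigma,2\sigma]$;
\item the spacings of consecutive events within bursts, in $(0,\tau/(M_0+M_1))$;
\item the detector pairs and the numbers $\sigma_0,a_1,\ldots,a_r$, in the ranges given by (c) and (d).
\end{itemize}
This staircase fits into the window, since $2\sigma+3\sigma(r+1)+r\tau+\sigma\leq10\sigma r$. It has $M=(M_0+M_1)r+2$ events.

The balls in (c) have measure at least $cr^{-8}$, and the map $(\sigma_1,\ldots,\sigma_r)\mapsto(a_1,\ldots,a_r)$ has Jacobian $\prod_j\sigma_j^{-2}\leq\sigma^{-2r}$. Thus $Q$ has density at most $(2r)^{Cr}$ with respect to $\nu^{\otimes M}$ on time-ordered lists. By \eqref{eqn:floor}, the law of $E$ in the window has density at least $\exp(-10\lambda\sigma r)\lambda_0^M$ on such lists. This law can therefore be written as $\zeta Q+(1-\zeta)Q'$ with $\zeta=(2r)^{-Cr}$ and a probability measure $Q'$.

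Consequently, we can generate $E$ by selecting each window independently with probability $\zeta$, and then sampling independently from $Q$ in the selected windows and from the respective $Q'$ in the others. Let $\ell$ be the number of selected windows. For $C_0$ large, its mean is at least $64\ell_r$. By Chernoff's bound, $\ell\geq32\ell_r$ except with probability $\exp(-8\ell_r)$. We condition on such a selection and on the detector pairs in the selected windows. This fixes the functions $\psi_j$, while the $a_j$ remain independent and uniform.

Fix $n\leq\ell_r$ and set $\xi=(2r)^{-C_1(1+n/r)}$, where $C_1\geq16$ is a large constant. For fixed $(w,m)$, the misfits $X_1,\ldots,X_\ell$ are independent, and
\[
\Prob\big(X_l(w,m)\leq\xi\big)\leq(r+1)^n\Big(\frac{2\xi r^2}{\epsilon_1}\Big)^r\leq\xi^{r/2}\leq\xi^{1/2}.
\]
Hence the probability that at least half of them are at most $\xi$ does not exceed $2^\ell\xi^{\ell/4}$. By the Lipschitz property, there is a deterministic net of at most $(C/\xi)^{n+1}\leq\xi^{-4n}$ pairs $(w,m)$ such that passing to the nearest net point changes each misfit by at most $\xi/2$. Since $n\leq\ell/32$ and $\xi\leq2^{-16}$, the union bound over the net gives
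\[
\xi^{-4n}\,2^\ell\xi^{\ell/4}\leq(2\xi^{1/8})^\ell\leq2^{-\ell}.
\]
Outside an event of this probability, for every $(w,m)$ at least half of the misfits exceed $\xi/2$. If $E$ is also regular, Lemma~\ref{thm:misfit} yields
\[
\Gamma_n(E)\geq c\ell\xi^2\geq T(2r)^{-C(r+n/r)}.
\]
It remains to sum the exceptional probabilities over $n\leq\ell_r$ and to note that $2\exp(-cT)\leq2\exp(-c\ell_r)$.
\end{proof}

\begin{theorem}[Number of particles for typical measurements]\label{thm:linear}
Let $D$ have two corners, let $\beta,\ps,\pd,q>0$, and let the ground truth have constant mass $m^\dagger>0$. With probability at least $1-C\exp(-cT)$ we have
\[
\Gamma_n(E)\geq T\exp(-Cn)\quad\text{for all }1\leq n\leq cT
\qquad\text{and}\qquad
c|E|\leq N(E)\leq|E|.
\]
\end{theorem}
\begin{proof}
After enlarging $C$ we may assume that $T$ is large. The first claim is Proposition~\ref{thm:lowerGap} with $r=1$. It implies $N(E)>cT$, and $T\geq|E|/(2\lambda)$ for regular $E$. The upper bound is Theorem~\ref{thm:MSW}.
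\end{proof}

\section{Decay of the relaxation gap}\label{sec:upper}
We now show that very few particles come close to the minimum. At certain events all particles can be taken to meet, so that they can be regrouped there. It then suffices to find one set of masses that approximates every short partition of the total mass.

\subsection{Regrouping at a corner}
Let $z$ be a corner. Lemma~\ref{thm:peak} with $\varepsilon=\Delta$ provides a ball $U\subset Z_0$ and $h_*>0$ such that $f_e(x)\leq f_e(z)-h_*|x-z|/\Delta$ for $e\in U$ and $x\in D$. Define $\sigma$ as in \eqref{eqn:constants}. An event $(t_k,e_k)$ is a \emph{reset} if $e_k\in U$ and $t_k$ has distance at least $\sigma$ from $0$, from $T$ and from the times of all other events. The resets cut $[0,T]$ into \emph{blocks}; they are not themselves counted as events of any block. Let $Y_r$ be the total number of events in blocks with more than $r$ events.

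\begin{lemma}[Universal weights]\label{thm:weights}
Let $s\geq2$ and $n\geq1$ be integers, and set $w_i=\frac1s(1-\frac1s)^{i-1}$ for $i<n$ and $w_n=(1-\frac1s)^{n-1}$. Then $\sum_iw_i=1$, and for every probability vector $p\in\R^s$ there is a map $\phi:\{1,\ldots,n-1\}\to\{1,\ldots,s\}$ with $\sum_{i:\phi(i)=j}w_i\leq p_j$ for all $j$.
\end{lemma}
\begin{proof}
The first claim is a geometric sum. For the second, view the $p_j$ as capacities of bins and assign the weights in order. Before step $i$, the total free capacity is $(1-\frac1s)^{i-1}=sw_i$, so some bin can take $w_i$.
\end{proof}

\begin{lemma}[Upper bound on the gap]\label{thm:upperGap}
If $E$ is regular, then for all $n,r\geq1$ we have
\[
\Gamma_n(E)\leq H|E|\exp\Big(-\frac{n-1}{r+2}\Big)+HY_r.
\]
\end{lemma}
\begin{proof}
Let $m\pi$ be a minimizer from Theorem~\ref{thm:MSW}, so that $m\leq m_+$. Given a reset $k$, replace each curve $\gamma$ on $[t_k-\sigma,t_k+\sigma]$ by the two affine pieces that keep its end points and pass through $z$ at time $t_k$. Positions at other events do not change. The value $f_k(\gamma)$ grows by at least $h_*|\gamma(t_k)-z|/\Delta$, and $S(\gamma)$ grows by at most $4\Delta|\gamma(t_k)-z|/\sigma$. By Lemma~\ref{thm:modification} and the choice of $\sigma$, the value of $\Phi_m$ does not increase. We may thus assume that all curves are at $z$ at all resets.

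Take $n$ particles with masses $mw_i$, where $w$ is from Lemma~\ref{thm:weights} with $s=r+2$. We define their curves block by block.

Consider a block with at most $r$ events. By Carath\'eodory's theorem in $\R^{r+1}$, there is a mixture of at most $r+2$ of the curve pieces of $\pi$ that has the same mean kinetic energy in the block and the same mean of $f_k$ for each of its events. Assign the particles $1,\ldots,n-1$ to these pieces by Lemma~\ref{thm:weights}, and let particle $n$ rest at $z$. The kinetic energy does not increase, and each $\int f_k\dd\pi$ decreases by at most $Hw_n$.

In a block with more than $r$ events, let all particles rest at $z$. Then each $\int f_k\dd\pi$ decreases by at most $H$. The pieces fit together at the resets. The claim follows because $\log(1+\cdot)$ is increasing and $1$-Lipschitz on $[0,\infty)$ and $w_n\leq\exp(-\frac{n-1}{r+2})$.
\end{proof}

\begin{lemma}[Long blocks]\label{thm:blocks}
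For $T\geq3\sigma$, with probability at least $1-C/T$ we have $Y_r\leq CT\exp(-cr)$ for all $r\geq1$.
\end{lemma}
\begin{proof}
Partition $[0,T]$ into cells of a common length in $[3\sigma,6\sigma]$, and let $K_i$ be the number of events in cell $i$. Call a cell \emph{good} if it contains exactly one event, and this event has its detector pair in $U$ and distance at least $\sigma$ from both ends of the cell. A good cell contains a reset. By \eqref{eqn:floor}, the cells are good independently, each with probability at least some constant $c_1>0$.

Put $j=\lceil\varepsilon r\rceil$ for a small constant $\varepsilon>0$. Let $\chi_i$ be the indicator that at least one of the following holds:
\begin{itemize}
\item cell $i$ is immediately preceded or followed by $j$ cells none of which is good;
\item the cells with index in $[i-j,i+j]$ contain more than $r$ events.
\end{itemize}
If $\chi_i=0$, every block that meets cell $i$ lies within those cells and has at most $r$ events. Thus $Y_r\leq\sum_iK_i\chi_i$. The exponential Markov inequality for the Poisson distribution gives
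\[
\Prob(\chi_i=1)\leq2(1-c_1)^j+\exp\big(12\lambda\sigma(2j+1)-r\big)\leq C\exp(-4c_2r)
\]
for some $c_2>0$, provided that $\varepsilon$ is small. By the Cauchy--Schwarz inequality, the first two moments of $K_i\chi_i$ are at most $C\exp(-2c_2r)$. Terms whose indices differ by more than $2j$ are independent. Hence $\sum_iK_i\chi_i$ has mean at most $CT\exp(-2c_2r)$ and variance at most $CrT\exp(-2c_2r)$. By Chebyshev's inequality, it exceeds its mean by $T\exp(-c_2r/2)$ with probability at most $Cr\exp(-c_2r)/T$. Summing over $r$ proves the claim.
\end{proof}

\subsection{Matching the upper and lower bounds}
In both directions, patterns of about $\sqrt n$ events determine the gap, as long as the scan is long enough to contain them.

\begin{theorem}[Relaxation gap for typical measurements]\label{thm:rate}
Let $\beta,\ps,\pd,q>0$, let the ground truth have constant mass $m^\dagger>0$, and let $T$ be sufficiently large. The following hold with probability at least $1-C/T$.
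\begin{enumerate}
\item If $D$ has a corner, then for all $n\geq1$,
\[
\Gamma_n(E)\leq CT\exp\Big(-c\Big(\sqrt n+\frac n{\log T}\Big)\Big).
\]
\item If $D$ has two corners, then for all $2\leq n\leq\sqrt T$,
\[
\Gamma_n(E)\geq T\exp\Big(-C\Big(\sqrt n\log n+\frac{n(\log\log T)^2}{\log T}\Big)\Big).
\]
\end{enumerate}
\end{theorem}
\begin{proof}
Lemmas~\ref{thm:upperGap} and~\ref{thm:blocks} with $r=\lceil\sqrt n\rceil$ give $\Gamma_n(E)\leq CT\exp(-c\sqrt n)$. For $r=\lceil C\log T\rceil$ with $C$ large, the integer $Y_r$ is smaller than one and hence zero, so that $\Gamma_n(E)\leq CT\exp(-cn/\log T)$. The geometric mean of the two bounds is the first statement.

For the second, let $r_T$ be the largest integer with $(2r_T)^{C_0r_T}\leq\sqrt T$. It is of order $\log T/\log\log T$. Since $\ell_r\geq\sqrt T$ for $r\leq r_T$, the conclusion of Proposition~\ref{thm:lowerGap} holds for all $r\leq r_T$ and $n\leq\sqrt T$, except with probability $Cr_T\exp(-\sqrt T/C)$. If $\lceil\sqrt n\rceil\leq r_T$, take $r=\lceil\sqrt n\rceil$, so that $(r+n/r)\log(2r)\leq C\sqrt n\log n$. Otherwise take $r=r_T\leq\sqrt n$, so that
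\[
\Big(r+\frac nr\Big)\log(2r)\leq\frac{2n\log(2r_T)}{r_T}\leq\frac{Cn(\log\log T)^2}{\log T}.\qedhere
\]
\end{proof}

\begin{corollary}[Number of particles for a bounded gap]\label{thm:bounded}
Under the assumptions of Theorem~\ref{thm:rate}, let $D$ have two corners. With probability at least $1-C/T$,
\[
c\Big(\frac{\log T}{\log\log T}\Big)^2\leq\min\{n\mid\Gamma_n(E)\leq1\}\leq C(\log T)^2.
\]
\end{corollary}
\begin{proof}
For $n=\lceil C(\log T)^2\rceil$ with $C$ large, the upper bound of Theorem~\ref{thm:rate} is below one. For $n=\lfloor c(\log T/\log\log T)^2\rfloor$ with $c$ small, the lower bound is at least $\sqrt T$. Now use that $\Gamma_n(E)$ is nonincreasing in $n$.
\end{proof}

\begin{remark}[Trajectories versus time slices]
Like \eqref{eqn:representer}, the number $N(E)$ counts trajectories of constant mass. Individual time slices can be much sparser. If $D$ has a corner, then with probability at least $1-C/T$ the measurement is regular and all blocks have at most $C\log T$ events. Joining the Carath\'eodory mixtures from the proof of Lemma~\ref{thm:upperGap} independently at the resets then gives an exact minimizer for which every $\rho_t$ has $O(\log T)$ atoms.
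\end{remark}

\section{Domains without corners}\label{sec:smooth}
Corners made it possible to separate a pattern exactly from its surroundings. An approximate separation works on every domain and shows that, for fixed $n$, the gap per event does not tend to zero.

\begin{proposition}[Gap on arbitrary domains]\label{thm:general}
Let $D$ be any admissible domain, let $\beta,\ps,\pd,q>0$, and let the ground truth have constant mass $m^\dagger>0$. For every $n$ there is $c_n>0$ such that $\Prob(\Gamma_n(E)\geq c_nT)\to1$ as $T\to\infty$.
\end{proposition}
\begin{proof}
Fix a unit vector $u$, and let $3d$ be the width of $D$ in direction $u$. Let $D_0$ and $D_1$ be the parts of $D$ on which $u\cdot x$ is within $d$ of its minimum and of its maximum, respectively. They have distance at least $d$.

Let $z$ maximize $u\cdot z$ on $D$, and take $\theta$ and $\bar u$ as in the proof of Lemma~\ref{thm:peak}. Choose $y$ with $G(y)>0$ and $u\cdot y>\bar u-d/2$. For $s\geq0$, the line $z+y+su+\R\theta$ has distance at least $d/2$ from $(D\setminus D_1)+\supp G$. As $s$ grows, the associated height $\max_Df_e$ passes continuously from a positive value to zero. The same applies to $D_0$, with $-u$ in place of $u$. Hence, for all sufficiently small $h>0$, all $\varepsilon>0$ and $i=0,1$, the set
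\[
U_i(h,\varepsilon)=\big\{e\in Z_0\bigm|f_e=0\text{ on }D\setminus D_i,\ |{\textstyle\max_D}f_e-h|\leq\varepsilon\big\}
\]
has nonempty interior.

The function $\log(1+h_1p)+\log(1+h_0(1-p))$ has its critical point at $\frac12+\frac12(1/h_0-1/h_1)$. For $l=1,\ldots,2^n+1$, choose small heights $h_0^l,h_1^l$ for which this point is $P_l=l/(2^n+2)$, and call the function $\psi_l$. A probability vector $w\in\R^n$ has at most $2^n$ subset sums, so some $P_l$ has distance at least $1/(2^{n+1}+4)$ from all of them. By strict concavity there is $b>0$, independent of $w$, such that for this $l$
\begin{equation}\label{eqn:pigeonhole}
\psi_l(P_l)-\psi_l(p)\geq4b\qquad\text{for all subset sums $p$ of $w$}.
\end{equation}

Set $\sigma=2\beta m_+\Delta^2/b$ and $\tau=\beta m_-d^2/H$, and place consecutive windows of length $2\sigma+\tau$ in $[0,T]$. A window is of \emph{kind $l$} if it contains exactly two events, both in its central part of length $\tau$, with detector pairs $e^0\in U_0(h_0^l,b/2)$ and $e^1\in U_1(h_1^l,b/2)$. By \eqref{eqn:floor} and independence, with probability tending to one $E$ is regular and each kind occurs at least $c_n'T$ times, for some $c_n'>0$.

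Take an optimal configuration of $n$ particles, with mass $m$ and weights $w$, and choose $l$ as in \eqref{eqn:pigeonhole}. In a window of kind $l$, let $p$ be the weight of the curves that lie in $D_1$ at the event with pair $e^1$. Let $p'$ be the weight of those among them that lie in $D_0$ at the other event. The two logarithmic terms sum to at most $\psi_l(p)+b+Hp'$, and the kinetic term is at least $\beta mp'd^2/\tau\geq Hp'$. Thus the window contributes at least $-\psi_l(p)-b$ to $\Phi_m$.

Now split each curve in the ratio $P_l:(1-P_l)$. During the central part, let the two portions rest at maximizers of $f_{e^1}$ and $f_{e^0}$ on $D$, respectively, and connect them affinely to the old positions at the ends of the window. The new contribution is at most $2\beta m\Delta^2/\sigma-\psi_l(P_l)+b\leq-\psi_l(P_l)+2b$. By \eqref{eqn:pigeonhole} we gain at least $b$ in each window of kind $l$, so $\Gamma_n(E)\geq bc_n'T$.
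\end{proof}

Theorem~\ref{thm:linear} also has a consequence for smooth domains, since $\Gamma_n(E)>0$ is an open condition on $D$. Fix the scanner, the kernel, the parameters, and a ground truth of constant mass supported in a compact set $D^\dagger\subset\scanner$ with $\dist(D^\dagger,\partial\scanner)>\delta$. Let $\mathcal K$ be the set of convex bodies $D\subset\scanner$ that contain $D^\dagger$ in their interior and satisfy $\dist(D,\partial\scanner)>\delta$. With the Hausdorff metric, $\mathcal K$ is an open subset of the space of convex bodies and a Baire space. The law of $E$ does not depend on $D\in\mathcal K$.

\begin{corollary}[Generic domains]\label{thm:generic}
Let $\varphi$ be a positive function with $\varphi(T)\to\infty$, arbitrarily slowly. There is a residual set of domains $D\in\mathcal K$, all strictly convex with $C^1$ boundary, for which
\[
\limsup_{T\to\infty}\Prob\big(N(E)>|E|/\varphi(T)\big)=1.
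\]
\end{corollary}
\begin{proof}
For fixed $E$, the gap $\Gamma_n(E)$ is continuous in $D$. Indeed, by Theorem~\ref{thm:MSW} and Lemma~\ref{thm:mass} it is a difference of two minima of fixed continuous functions, taken over finitely many nodes in $D$ and over masses in a fixed compact set. Put $n(T)=\lceil2\lambda T/\varphi(T)\rceil$. By Fatou's lemma, the set
\[
O_j=\big\{D\in\mathcal K\bigm|\Prob(\Gamma_{n(T)}(E)>0)>1-1/j\text{ for some }T\geq j\big\}
\]
is open. By Theorem~\ref{thm:linear} it contains all polytopes in $\mathcal K$, so it is dense. Every $D\in\bigcap_jO_j$ has the asserted limit property, because $n(T)\geq|E|/\varphi(T)$ for regular $E$. Finally, the strictly convex bodies with $C^1$ boundary form a residual subset of the space of convex bodies \cite{Klee}.
\end{proof}

\begin{remark}[Scope and open questions]
Our lower bounds come from rare patterns, so the constants may be very small, and we make no claim about scans of a given practical length. We have not treated finitely many detectors with time binning, nor growing activity at fixed $T$ and $\beta$. It remains open whether $N(E)\geq c|E|$ holds for a ball or a cylinder, and whether the factor $\log n$ between the two exponents in Theorem~\ref{thm:rate} can be removed.
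\end{remark}

\end{document}
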